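# LAVRENTIEV REGULARIZATION UNDER A SOURCE CONDITION AT THE INITIAL GUESS: THE QUASIANALYTIC THRESHOLD FOR GLOBALLY MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence rates under a source condition at the known initial guess, as in Argyros and George (2014), have relied on a range condition for the derivative. We determine what such a source condition yields without it, for operators that are monotone on the whole Hilbert space and belong to a Denjoy–Carleman class on every ball. Lavrentiev regularization converges uniformly on the source set for each operator of the class if and only if the class is quasianalytic. When the derivative bounds hold uniformly on the space, we find the best possible worst-case error over the class, up to a constant factor, for every source function $\varphi$ within the qualification of the method. Lavrentiev regularization attains it with an a priori and an a posteriori parameter choice. For uniform analytic bounds this error has order $\varphi(\log\log\log\delta^{-1}/\log\log\delta^{-1})$.

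*2020 Mathematics Subject Classification:* 47J06, 65J20, 47H05, 26E10.

*Keywords:* Lavrentiev regularization, monotone operator, source condition, quasianalytic class, optimal error bound.

## 1. Introduction

Let $X$ be an infinite-dimensional separable real Hilbert space, and write $\overline U(x,r)$ for the closed ball with center $x$ and radius $r$. We study the ill-posed equation
$$F(x)=y, \tag{1.1}$$
where $F:X\to X$ is Fréchet differentiable and monotone on the whole space:
$$\langle F(x_1)-F(x_2),x_1-x_2\rangle\ge0\qquad(x_1,x_2\in X). \tag{1.2}$$
A solution $\hat x$ is to be recovered from data $y^\delta$ with $\|y-y^\delta\|\le\delta$, where $0<\delta<1$. Given an initial guess $x_0$ and $\alpha>0$, Lavrentiev's method returns the unique solution $x_\alpha^\delta$ of
$$F(x)+\alpha(x-x_0)=y^\delta. \tag{1.3}$$

Tautenhahn [13] proved the rate $O(\sqrt\delta)$ when $F'$ is Lipschitz continuous and $\hat x-x_0$ lies in the range of $F'(\hat x)$. Hölder-type and general source conditions were treated in [13] and by Mahale and Nair [9], under an additional range condition. These source conditions involve the derivative at the unknown solution. Argyros and George [2] used instead
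$$\hat x-x_0=\varphi(F'(x_0))v,\qquad\|v\|\le1, \tag{1.4}$$
in which the operator is known. Their analysis rests on the center-type condition
$$[F'(x_0)-F'(x)]w=F'(x)\phi(x_0,x,w),\qquad\|\phi(x_0,x,w)\|\le K_0\|w\|\,\|x_0-x\|, \tag{1.5}$$
with $K_0\|x_0-\hat x\|$ small; see [1, 5, 12] for related work. Condition (1.5) forces the range of $F'(x)$ to contain that of $F'(x_0)$, which smoothness does not guarantee. Rates without a range condition were obtained in [4, 6], but from variational source conditions or conditional stability estimates that have to be assumed at $\hat x$.

We ask what (1.4) implies when (1.5) is dropped, and all that is known about $F$ is (1.2) and bounds $\|F^{(k)}(x)\|\le M_k=\mu_1\cdots\mu_k$ with $(\mu_k)$ nondecreasing. We know of no published rate under such hypotheses.

The answer is governed by the Denjoy–Carleman series $\sum1/\mu_k$. If it diverges, then (1.4) implies uniform convergence of Lavrentiev regularization. For this it suffices to have bounds $B^kM_k$ on each ball, with $B$ depending on the ball. If the series converges, then there are injective operators in the class for which no method converges uniformly (Theorem 4.6).

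For bounds that hold on all of $X$, the partial sums of the series give the best possible error $\omega(\delta)$ over the class, up to a factor depending only on $\varphi(1)$ (Theorem 4.5). For $\mu_k=k^\theta$ the result is
$$\omega(\delta)\asymp\begin{cases}\varphi\Big(\dfrac{\log\log(1/\delta)}{(\log(1/\delta))^{1-\theta}}\Big),&0\le\theta<1\quad\text{(entire operators)},\\[2mm]\varphi\Big(\dfrac{\log\log\log(1/\delta)}{\log\log(1/\delta)}\Big),&\theta=1\quad\text{(analytic operators)},\\[2mm]1,&\theta>1\quad\text{(Gevrey operators)}.\end{cases} \tag{1.6}$$
Lavrentiev regularization attains this order without knowledge of $\varphi$ or $(\mu_k)$. The rates are slow, and they show the exact cost of moving the source condition from $\hat x$ to $x_0$. For analytic operators and $\varphi(t)=t$, the rate $\sqrt\delta$ of [13] becomes a quotient of iterated logarithms. Monotonicity on the whole space cannot be replaced by monotonicity on a ball (Example 5.4).

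The idea of the proof is as follows. If two points have nearly the same data, then $F$ is nearly constant on the segment joining them. Quasianalyticity extends this to a long segment, and monotonicity carries the information from that segment to $x_0$. The extension uses Bang's method [3]; see also [10]. The last step is a quantitative relative of the fact that a finite convex function which is constant on a line is constant on all parallel lines [11, Section 8]. Our lower bounds use the classical convolutions of box functions [7, Section 1.3].

Section 2 contains the assumptions and auxiliary results. Upper error bounds are proved in Section 3. Section 4 contains the lower bounds and the main theorems, and Section 5 gives examples.

## 2. Basic assumptions and preliminary results

The following two assumptions are in force throughout.

**Assumption 2.1.** The numbers $1=\mu_1\le\mu_2\le\cdots$ are given, $M_0=1$, and $M_k=\mu_1\cdots\mu_k$.

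Let $\mathcal F(M)$ be the set of monotone $C^\infty$ operators $F:X\to X$ with
$$\|F^{(k)}(x)\|\le M_k\qquad(x\in X,\ k\ge1).$$
Let $\mathcal F_{\rm loc}(M)$ be the set of monotone $C^\infty$ operators $F:X\to X$ such that, for each ball, there is $B$ with $\|F^{(k)}(x)\|\le B^kM_k$ on that ball for all $k\ge1$. These classes are called *quasianalytic* if $\sum1/\mu_k=\infty$.

**Assumption 2.2.** The function $\varphi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, vanishes exactly at $0$, and satisfies
$$\varphi(t)\le(1+t/\lambda)\varphi(\lambda)\qquad(t\ge0,\ \lambda>0). \tag{2.1}$$

Inequality (2.1) is the qualification condition of [2, Assumption 2.3]. It holds whenever $\varphi$ is concave. We put $A_0=F'(x_0)$, $T=(A_0A_0^*)^{1/2}$ and
$$S_\varphi(F)=\{x_0+\varphi(T)v:\|v\|\le1\}.$$
If $A_0$ is self-adjoint, this is the set described by (1.4). Global bounds $B^kM_k$ reduce to the bounds $M_k$ by a dilation about $x_0$, which replaces $\varphi(t)$ by $B\varphi(Bt)$.

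By (2.1) and the spectral theorem,
$$\|\varphi(T)h\|\le\varphi(\lambda)\big(\|h\|+\lambda^{-1}\|A_0^*h\|\big)\qquad(h\in X,\ \lambda>0). \tag{2.2}$$
For $\hat x\in S_\varphi(F)$, the right side therefore bounds $|\langle x_0-\hat x,h\rangle|$. Testing (1.3) with $x_\alpha^\delta-\hat x$ gives the standard estimates (cf. [6, Section 2])
$$\|x_\alpha^\delta-\hat x\|^2\le\langle x_0-\hat x,x_\alpha^\delta-\hat x\rangle+\frac\delta\alpha\|x_\alpha^\delta-\hat x\|, \tag{2.3}$$
$$\|F(x_\alpha^\delta)-y^\delta\|=\alpha\|x_\alpha^\delta-x_0\|\le2\alpha\|\hat x-x_0\|+\delta. \tag{2.4}$$

We now define the rate. For $n\ge1$ and $r>0$ let
$$\ell_n=\sum_{k=1}^n\frac1{\mu_k},\qquad\lambda_n=\frac1{\ell_n}\inf_{k\ge1}(\ell_nM_k)^{1/k},\qquad\varepsilon_n(r)=M_n\Big(3\mu_n+\frac nr\Big)^{-n},$$
and let $\ell_0=0$. Put
$$r_n=\varphi(\lambda_n),\qquad\delta_n=\varepsilon_n(r_n),\qquad n(\delta)=\min\{n\ge1:\delta_n\le\delta\},\qquad\omega(\delta)=r_{n(\delta)}. \tag{2.5}$$
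The sequence $(\lambda_n)$ is nonincreasing, $(\ell_n\lambda_n)$ is nondecreasing, and
$$1/n\le1/\ell_n\le\lambda_n\le\min\{1,(M_2/\ell_n)^{1/2}\}. \tag{2.6}$$
Since $\ell_{n+1}\le2\ell_n$, we have $r_{n+1}\le r_n\le3r_{n+1}$. Also $\delta_1\le1/3$ and $\delta_{n+1}\le\delta_n/3$. Thus $n(\delta)$ is well defined and $\omega(\delta_n)=r_n$.

**Lemma 2.3.** *The function $\omega$ has the following properties.*

1. *$\omega(\delta)\to0$ as $\delta\to0$ if and only if $\sum1/\mu_k=\infty$.*
2. *$\omega(\delta)\le(m+2)\,\omega(\delta^m)$ for $m\ge1$.*
3. *$\frac12\varphi(1)\sqrt\delta\le\varphi(\sqrt\delta)\le3\omega(\delta)$.*

*Proof.* Part (1) follows from (2.6). For (2), put $\nu_n=3\mu_n+n/r_n$. The quotient
$$\frac{\log(1/\delta_n)}{\ell_n}=\frac1{\ell_n}\sum_{k=1}^n\frac1{\mu_k}\cdot\mu_k\log\frac{\nu_n}{\mu_k}$$
is a weighted mean of the numbers $\mu_k\log(\nu_n/\mu_k)$. They are nondecreasing in $k\le n$, because $\mu_k\le\nu_n/e$, and they increase with $n$. So the quotient is nondecreasing in $n$.

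Let $n=n(\delta)$ and $n'=n(\delta^m)$. If $n'>n$, then $\delta_{n'-1}>\delta^m\ge\delta_n^m$, whence $\ell_{n'-1}\le m\ell_n$. In all cases $\ell_{n'}\le(m+1)\ell_n$. Hence $\lambda_n\le(m+1)\lambda_{n'}$, and (2.1) gives (2).

Finally, $n(\delta)\le1+\log(1/\delta)\le2/\sqrt\delta$. Thus $\lambda_{n(\delta)}\ge\sqrt\delta/2$, and (3) follows from (2.1). ∎

We use the classical inequalities of Bernstein and Chebyshev [14]. If $P$ is a polynomial of degree at most $n$ with $|P|\le1$ on $[-1,1]$, then
$$|P'(0)|\le n,\qquad|P(t)|\le(2|t|)^n\ \ (t\in\mathbb R,\ |t|\ge1),\qquad|P(z)|\le\big(|z|+\sqrt{1+|z|^2}\big)^n\le e^{n|z|}\ \ (z\in\mathbb C). \tag{2.7}$$
If $g$ is entire of exponential type at most $\nu$ and bounded on $\mathbb R$, then
$$\sup_{\mathbb R}|g'|\le\nu\sup_{\mathbb R}|g|. \tag{2.8}$$

**Lemma 2.4.** *Let $I\supset[-r/2,r/2]$ be an interval, and let $g\in C^n(I)$ satisfy $|g^{(k)}|\le M_k$ for $1\le k\le n$. If $|g|\le\varepsilon_n(r)$ on $[-r/2,r/2]$, then*
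$$|g(t)|\le2/\ell_n\qquad(t\in I,\ |t|\le\ell_n/120).$$

*Proof.* Put $\nu=3\mu_n+n/r$ and $\tau=n/(e\nu)<r/2$. Let $P$ be the Taylor polynomial of $g$ of degree $n-1$ at $0$. On $[-\tau,\tau]$,
$$|P|\le M_n\nu^{-n}+M_n\tau^n/n!\le2M_n\nu^{-n}.$$
By (2.7), $|P(z)|\le2M_n\nu^{-n}\exp(e\nu|z|)$ on $\mathbb C$. For $1\le k<n$, Cauchy's estimate on the circle of radius $k/(e\nu)$ gives
$$|g^{(k)}(0)|\le2e^{2k}M_n\nu^{k-n}\le2e^{2k}2^{k-n}M_k\le2^{-n}30^kM_k.$$
The last bound holds for $k=0$ and $k=n$ by hypothesis. Set $g_k=g^{(k)}/(30^kM_k)$ and $\beta=\max_{0\le k\le n}|g_k|$. Then $\beta(0)\le2^{-n}$.

Suppose that $\beta(t_0)\le2^{-j}$ with $1\le j\le n$. Let $\beta^*$ be the supremum of $\beta$ on $J=\{t\in I:|t-t_0|\le1/(60\mu_j)\}$; it is finite. For $k\ge j$ we have $|g_k|\le30^{-k}\le2^{-j}$. For $k<j$ we have $g_k'=30\mu_{k+1}g_{k+1}$, so $|g_k|\le2^{-j}+\beta^*/2$ on $J$. Hence $\beta^*\le2^{1-j}$.

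Applying this for $j=n,\dots,m+1$ yields $\beta(t)\le2^{-m}$ for $t\in I$ with $|t|\le(\ell_n-\ell_m)/60$. Take $m=\lfloor\ell_n/2\rfloor$. Then $\ell_m\le m\le\ell_n/2$ and $2^{-m}\le1/(m+1)\le2/\ell_n$. ∎

**Lemma 2.5.** *Let $K\ge1$. Suppose that $G\in C^\infty(\mathbb R)$ satisfies $|G^{(k)}|\le M_k$ for $k\ge1$ and $|G(t)|\le K(1+t^2)/\ell_n$. Then $|G'(0)|\le CK\lambda_n$ with an absolute constant $C$.*

*Proof.* Fix a Schwartz function $\Phi$ whose Fourier transform equals $1$ on $[-2,2]$. For $k\ge2$ define $\Psi_k$ by
$$\widehat\Psi_k(\xi)=(1-\widehat\Phi(\xi))(i\xi)^{1-k}.$$
This function and its derivative vanish on $[-2,2]$ and are bounded by $C/|\xi|$, uniformly in $k$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\|\Psi_k\|_{L^1}\le C$.

The distribution $\Phi+\Psi_k^{(k-1)}$ is the Dirac mass at $0$. Let $\nu\ge1$. The function $G'(t/\nu)$ and its derivatives are bounded, so by a cutoff and dominated convergence it may be used as a test function. We obtain
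$$G'(0)=-\nu\int\Phi'(t)G(t/\nu)\,dt+(-\nu)^{1-k}\int\Psi_k(t)G^{(k)}(t/\nu)\,dt.$$
Thus $|G'(0)|\le C(K\nu/\ell_n+M_k\nu^{1-k})$. The choice $\nu=(\ell_nM_k)^{1/k}$ gives $|G'(0)|\le CK(\ell_nM_k)^{1/k}/\ell_n$. For $k=1$ this bound is trivial. Take the infimum over $k$. ∎

The next proposition contains the two consequences of monotonicity that replace (1.5).

**Proposition 2.6.** *Let $F:X\to X$ be monotone.*

1. *Let $F$ have Lipschitz constant $B>0$ on $\overline U(x_0,2R)$, and let $x_1,x_2\in\overline U(x_0,R)$. For every $x$ on the segment $[x_1,x_2]$,*
$$\|F(x)-F(x_1)\|^2\le4B\|x_1-x_2\|\,\|F(x_1)-F(x_2)\|.$$
2. *Let $\|u\|=1$, $L>0$ and $\|F(\bar x\pm Lu)-\bar y\|\le\eta$ for both signs. For every $z\in X$,*
$$|\langle F(z)-\bar y,u\rangle|\le\eta+L^{-1}\big(\|F(z)-\bar y\|+\eta\big)\|z-\bar x\|.$$

*Proof.* (1) Write $y_i=F(x_i)$, $d=\|x_1-x_2\|$ and $\eta=\|y_1-y_2\|$. Let $x=(1-t)x_1+tx_2$, $\tilde y=(1-t)y_1+ty_2$ and $w=F(x)-\tilde y$. Then $\|w\|\le Bd$, so $z=x-w/(2B)$ lies in $\overline U(x_0,2R)$ and $\langle F(z)-\tilde y,w\rangle\ge\|w\|^2/2$. Averaging the inequalities $\langle F(z)-y_i,z-x_i\rangle\ge0$ with weights $1-t$ and $t$ gives
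$$0\le\langle F(z)-\tilde y,z-x\rangle+t(1-t)\langle y_1-y_2,x_1-x_2\rangle\le-\frac{\|w\|^2}{4B}+\frac{d\eta}4.$$
Hence $\|w\|\le\sqrt{Bd\eta}$. Also $\|\tilde y-y_1\|\le\eta\le\sqrt{Bd\eta}$, and (1) follows.

(2) With $p_\pm=\bar x\pm Lu$, monotonicity gives
$$\pm L\langle F(z)-F(p_\pm),u\rangle\le\langle F(z)-F(p_\pm),z-\bar x\rangle.$$
Now use $\|F(p_\pm)-\bar y\|\le\eta$ on both sides. ∎

## 3. Error estimates

For distinct points $x_1,x_2$ we write $d=\|x_2-x_1\|$, $u=(x_2-x_1)/d$ and $\bar x=(x_1+x_2)/2$. For a unit vector $\zeta$ we put
$$g_\zeta(t)=\langle F(\bar x+tu)-F(x_1),\zeta\rangle,\qquad G_\zeta(t)=\langle F(x_0+t\zeta)-F(x_1),u\rangle.$$
Note that $\sup_\zeta|G_\zeta'(0)|=\|A_0^*u\|$.

We first show that every operator of the class satisfies a condition of center type.

**Theorem 3.1.** *Let $F\in\mathcal F(M)$, and let $x_1,x_2\in\overline U(x_0,R)$ be distinct. If $4d\,\|F(x_1)-F(x_2)\|\le\varepsilon_n(d)^2$, then*
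$$\|A_0^*(x_1-x_2)\|\le C(1+R)^2\lambda_n\|x_1-x_2\|$$
*with an absolute constant $C$.*

*Proof.* By Proposition 2.6(1) with $B=1$, $|g_\zeta|\le\varepsilon_n(d)$ on $[-d/2,d/2]$. Lemma 2.4, applied for each $\zeta$, gives
$$\|F(\bar x+tu)-F(x_1)\|\le2/\ell_n\qquad(|t|\le L:=\ell_n/120).$$
In particular $\|F(z)-F(x_1)\|\le\|z-\bar x\|+2$ for all $z$. Proposition 2.6(2) yields
$$|G_\zeta(t)|\le\frac{2+120(R+|t|+4)(R+|t|)}{\ell_n}\le C(1+R)^2\,\frac{1+t^2}{\ell_n}.$$
Now apply Lemma 2.5 to $G_\zeta$. ∎

**Theorem 3.2.** *Let $F\in\mathcal F(M)$, $\hat x\in S_\varphi(F)$, $K\ge1$ and $\eta\ge0$. Suppose that $\|x-x_0\|\le K$, $\|F(x)-F(\hat x)\|\le K\sqrt\delta$ and*
$$\|x-\hat x\|^2\le\langle x_0-\hat x,x-\hat x\rangle+\eta\|x-\hat x\|. \tag{3.1}$$
*Then $\|x-\hat x\|\le C\omega(\delta)+\eta$, where $C$ depends only on $K$ and $\varphi(1)$.*

*Proof.* Put $R=K+\varphi(1)$. Both points lie in $\overline U(x_0,R)$, and $d=\|x-\hat x\|\le R$. If $\delta^{1/10}>1/(4RK)$, the claim follows from Lemma 2.3(3). We may therefore assume $4RK\sqrt\delta\le\delta^{2/5}$.

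Let $n=n(\delta^{1/5})-1$. By Lemma 2.3(2), $r_{n+1}=\omega(\delta^{1/5})\le7\omega(\delta)$. If $n=0$, then $r_{n+1}=\varphi(1)$ and the bound $d\le R$ suffices. If $n\ge1$, then $r_n\le21\omega(\delta)$, so we may assume $d\ge r_n$. In that case $\varepsilon_n(d)\ge\delta_n>\delta^{1/5}$, and Theorem 3.1 gives $\|A_0^*(x-\hat x)\|\le C\lambda_nd$. By (3.1) and (2.2) with $\lambda=\lambda_n$, we get $d\le Cr_n+\eta$. ∎

### 3.1. A priori parameter choice

One choice of $\alpha$ serves for all classes and all source functions.

**Theorem 3.3.** *Let $F\in\mathcal F(M)$, $\hat x\in S_\varphi(F)$ and $\alpha=\sqrt\delta$. Then $\|x_\alpha^\delta-\hat x\|\le C\omega(\delta)$, where $C$ depends only on $\varphi(1)$.*

*Proof.* By (2.3) and (2.4), Theorem 3.2 applies with $K=2\varphi(1)+2$ and $\eta=\sqrt\delta$. The term $\sqrt\delta$ is absorbed by Lemma 2.3(3). ∎

### 3.2. A posteriori parameter choice

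We use the discrepancy principle of [13], with the derivative frozen at $x_0$. Fix $c_0>1$ and put $R_\alpha=\alpha(A_0+\alpha I)^{-1}$. If $\|F(x_0)-y^\delta\|\le c_0\delta$, set $x^\delta=x_0$. Otherwise set $x^\delta=x_\alpha^\delta$, where $\alpha$ is any solution of
$$\|R_\alpha(F(x_\alpha^\delta)-y^\delta)\|=c_0\delta. \tag{3.2}$$

Such a solution exists. Indeed, monotonicity gives $\|R_\alpha\|\le1$ and
$$\alpha\|x_\alpha^\delta-x_\beta^\delta\|\le|\alpha-\beta|\,\|x_\beta^\delta-x_0\|,\qquad\alpha\|x_\alpha^\delta-x_0\|\le\|F(x_0)-y^\delta\|.$$
So the left side of (3.2) is continuous in $\alpha$ and tends to $\|F(x_0)-y^\delta\|$ as $\alpha\to\infty$. By (2.4), it is smaller than $c_0\delta$ for small $\alpha$.

**Theorem 3.4.** *Let $F\in\mathcal F(M)$ and $\hat x\in S_\varphi(F)$. Then $\|x^\delta-\hat x\|\le C\omega(\delta)$, where $C$ depends only on $\varphi(1)$ and $c_0$.*

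*Proof.* If $\|F(x_0)-y^\delta\|\le c_0\delta$, apply Theorem 3.2 with $x=x_0$ and $\eta=0$.

Otherwise (3.2) and (2.4) give $\delta/\alpha\le2\varphi(1)/(c_0-1)$, and hence $\|x^\delta-x_0\|\le C$. Since $\|R_\alpha^{-1}\|\le1+1/\alpha$,
$$\|F(x^\delta)-y^\delta\|\le\min\{C\alpha,\ c_0\delta(1+1/\alpha)\}\le C\sqrt\delta.$$
Theorem 3.2 yields $\|x^\delta-\hat x\|\le C\omega(\delta)+\delta/\alpha$. By Lemma 2.3(3), this proves the claim if $\alpha\ge\sqrt\delta$.

Let $\alpha<\sqrt\delta$. From $A_0^*R_\alpha^*=\alpha(I-R_\alpha^*)$ and (2.2) we get $\|R_\alpha\varphi(T)\|=\|\varphi(T)R_\alpha^*\|\le3\varphi(\alpha)$. Therefore
$$c_0\frac\delta\alpha=\|R_\alpha(x^\delta-x_0)\|\le3\varphi(\sqrt\delta)+\|x^\delta-\hat x\|\le C\omega(\delta)+\frac\delta\alpha.$$
As $c_0>1$, it follows that $\delta/\alpha\le C\omega(\delta)$. ∎

### 3.3. Operators with unbounded derivatives

The argument also applies when the derivatives grow at infinity.

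**Proposition 3.5.** *Let $\sum1/\mu_k=\infty$ and $F\in\mathcal F_{\rm loc}(M)$. For all $R\ge1$ and $\lambda>0$ there are $n\ge1$ and $c>0$ such that, for $x_1,x_2\in\overline U(x_0,R)$,*
$$\|F(x_1)-F(x_2)\|\le c\|x_1-x_2\|^{2n-1}\quad\Longrightarrow\quad\|A_0^*(x_1-x_2)\|\le\lambda\|x_1-x_2\|.$$

*Proof.* Let $B_1\ge1$ bound $\|F'\|$ and $\|F''\|$ on $\overline U(x_0,2R)$, and put $C_1=1+2R(2RB_1+1)$. Choose $L\ge R$ with $(C_1+B_1)L^{-1/2}\le\lambda$. Choose $B\ge1$ with $\|F^{(k)}\|\le B^kM_k$ on $\overline U(x_0,2L)$, and then $n$ with $\ell_n\ge120BL$.

For $0<d\le2R$ we have $\varepsilon_n(Bd)\ge M_n(6R\mu_n+n)^{-n}d^n$. If $c$ is small, the hypothesis and Proposition 2.6(1) therefore give $|g_\zeta|\le\varepsilon_n(Bd)$ on $[-d/2,d/2]$. Lemma 2.4, applied to $g_\zeta(t/B)$ on $[-BL,BL]$, yields $\|F(\bar x\pm Lu)-F(x_1)\|\le1/L$.

By Proposition 2.6(2), $|G_\zeta|\le C_1/L$ on $[-1,1]$. Taylor's formula at $t=\pm L^{-1/2}$ now gives $|G_\zeta'(0)|\le(C_1+B_1)L^{-1/2}\le\lambda$. ∎

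For entire operators, bounds at the single point $x_0$ give an explicit rate.

**Theorem 3.6.** *Let $\gamma>0$. Let $F:X\to X$ be monotone and equal to its Taylor series at $x_0$, with $\|F^{(k)}(x_0)\|\le(k!)^{1-\gamma}$ for $k\ge1$. If $\hat x\in S_\varphi(F)$ and $\alpha=\sqrt\delta$, then for small $\delta$*
$$\|x_\alpha^\delta-\hat x\|\le C\varphi\Big(\frac{(\log\log(1/\delta))^{1+\gamma}}{(\log(1/\delta))^\gamma}\Big),$$
*where $C$ depends only on $\gamma$ and $\varphi(1)$.*

*Proof.* Put $\varrho_n=(n/e)^\gamma/4$. For $k\ge n$ we have $(k!)^{-\gamma}\le(4\varrho_n)^{-k}$. Hence on $\overline U(x_0,\varrho_n)$,
$$\frac{\|F^{(n)}(x)\|}{n!}\le\sum_{k\ge n}\binom kn\varrho_n^{k-n}(k!)^{-\gamma}\le\varrho_n^{-n}. \tag{3.3}$$

Take $x_1=\hat x$ and $x_2=x_\alpha^\delta$. By (2.4) and Proposition 2.6(1), these points lie in a fixed ball and $|g_\zeta|\le C_1\delta^{1/4}$ on $[-d/2,d/2]$. Let $n$ be the largest integer with $(2\varrho_n^2)^{-n}\ge C_1\delta^{1/4}$, and write $\varrho=\varrho_n$. Then $n\asymp\log(1/\delta)/\log\log(1/\delta)$, so it suffices to prove $d\le C\varphi(\varrho^{-1}\log\varrho)$. Since $t\varphi(1)\le2\varphi(t)$ for $t\le1$, we may assume $d\ge1/\varrho$.

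Let $P$ be the Taylor polynomial of $g_\zeta$ of degree $n-1$ at $0$. For small $\delta$, (3.3) gives $|g_\zeta(t)-P(t)|\le(|t|/\varrho)^n$ when $|t|\le\varrho/4$. Thus $|P|\le2(2\varrho^2)^{-n}$ for $|t|\le1/(2\varrho)$. By (2.7),
$$|g_\zeta(\pm\varrho/4)|\le3\cdot2^{-n}\le1/\varrho.$$
Proposition 2.6(2) gives $|G_\zeta|\le C/\varrho$ on $[-1,1]$.

Let $m=\lceil\log\varrho\rceil$, so that $\varrho_m\ge e$ for small $\delta$. By (3.3), $G_\zeta$ differs on $[-1,1]$ from its Taylor polynomial of degree $m-1$ by at most $1/\varrho$. The first inequality in (2.7) yields $\|A_0^*u\|\le C\varrho^{-1}\log\varrho$. The claim follows from (2.2) and (2.3), because $\sqrt\delta\le1/\varrho$ for small $\delta$. ∎

## 4. Optimality of the error estimates

By a *method* we mean an arbitrary map $\mathcal R:X\to X$, which may depend on $F$, $\varphi$ and $\delta$. Its worst-case error is
$$E(F,\mathcal R,\delta)=\sup\{\|\mathcal R(y^\delta)-\hat x\|:\hat x\in S_\varphi(F),\ \|y^\delta-F(\hat x)\|\le\delta\}.$$
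We begin by showing that the length $\ell_n$ in Lemma 2.4 has the right order.

**Lemma 4.1.** *For each $n$ there is an entire function $q$, with $q(0)=0$ and $0\le q\le1$ on $\mathbb R$, such that for real $t$:*

1. *$|q^{(k)}(t)|\le16^kM_k$ for all $k\ge0$;*
2. *$q(t)\ge1/2$ if $|t|\ge18\ell_n$;*
3. *$q(t)\le\varepsilon_n(r)$ if $r>0$ and $|t|\le\min\{1,r\}/8$.*

*Proof.* Write $\ell=\ell_n$, $\mu=\mu_n$ and $m=\lceil\mu\ell\rceil$, so that $n\le\mu\ell\le m\le2\mu\ell$. For all $k\ge0$,
$$\frac{\mu^k}{M_k}\le\frac{\mu^n}{M_n}=\prod_{j=1}^n\frac\mu{\mu_j}\le e^{\mu\ell}\le3^m. \tag{4.1}$$
Let $\psi(t)=\sin(t/\ell)/(t/\ell)$ and $J=\psi^{2m}/\int\psi^{2m}$. We have $\int\psi^{2m}\ge2\ell\,2^{-m}$ and $\int_{|t|\ge6\ell}\psi^{2m}\le2\ell\,6^{-m}$. So $J$ has mass at most $3^{-m}$ outside $[-6\ell,6\ell]$.

Let $\chi_j$ be the uniform probability density on $[-1/\mu_j,1/\mu_j]$, and put
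$$q_1=\mathbf 1_{\{|t|\ge11\ell\}}*\chi_1*\dots*\chi_n*J.$$
Then $0\le q_1\le1$, with $q_1\le3^{-m}$ for $|t|\le4\ell$ and $q_1\ge2/3$ for $|t|\ge18\ell$. The measure $\chi_j'$ has total variation $\mu_j$, so $|q_1^{(k)}|\le M_k$ for $k\le n$. As $q_1$ has exponential type at most $4\mu$, (2.8) gives $|q_1^{(k)}|\le4^kM_k$ for all $k$.

Next let
$$Q=\sum_{j=m}^{2m}\binom{2m}j(1-\psi^2)^j\psi^{2(2m-j)},\qquad q=q_1Q.$$
The function $Q$ has type at most $8\mu$. On $\mathbb R$ it satisfies $0\le Q\le1$ and
$$Q\le\big(4(1-\psi^2)\big)^m\le(2|t|/\ell)^{2m},\qquad1-Q\le(4\psi^2)^m.$$
In particular $1-Q\le4^{-m}$ for $|t|\ge4\ell$, which gives (2).

It also follows that $0\le q_1(1-Q)\le3^{-m}$ on all of $\mathbb R$. This product has type at most $12\mu$. By (2.8) and (4.1), its $k$th derivative is bounded by $12^kM_k$. Since $q=q_1-q_1(1-Q)$, we obtain (1).

For $0<|t|\le\min\{1,r\}/8$ we have $\ell/(2|t|)\ge3+\ell/r\ge3+n/(\mu r)$. By (4.1),
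$$q(t)\le3^{-m}(2|t|/\ell)^n\le M_n\mu^{-n}\big(3+n/(\mu r)\big)^{-n}=\varepsilon_n(r).\qquad∎$$

We now construct a convex function in the plane which is almost flat along one segment, although its curvature in the same direction at a nearby point is at least a multiple of $\lambda_n$.

**Proposition 4.2.** *There is $c>0$, depending only on $\varphi(1)$, with the following property. For each $n$ there are a strictly monotone gradient map $H:\mathbb R^2\to\mathbb R^2$ and points $z^\pm=\varphi(H'(0))v^\pm$ with $|v^\pm|\le1$, such that*
$$H(0)=0,\qquad H'(0)\ge c\lambda_nI,\qquad\|H^{(k)}(z)\|\le M_k\quad(z\in\mathbb R^2,\ k\ge1),$$
$$|z^+-z^-|\ge cr_n,\qquad|H(z^+)-H(z^-)|\le\delta_n.$$

*Proof.* Put $L=18\ell_n$ and $N=\lceil\ell_n^2\lambda_n\rceil\le2\ell_n^2\lambda_n$. Let $K_N(t)=\sum_{|j|<N}(1-|j|/N)e^{ijt}$ be the Fejér kernel. It is nonnegative, has mean $1$, and satisfies $K_N(0)=N$. Define $P$ by
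$$P''(t)=K_N(t)-1+4\cos t,\qquad P(0)=P'(0)=0.$$
Then $P$ is an even trigonometric polynomial of degree at most $N$, with $|P'|\le\pi+4<8$ and $|P|<26$. Moreover $P''\ge-5$ everywhere and $P''\ge1$ on $[-1,1]$.

Let $a(t)=P(t/L)$. Since $(N/L)^k\le(\ell_n\lambda_n)^k\le\ell_nM_k$, we obtain from (2.8)
$$|a^{(k+1)}|\le\frac8L\Big(\frac NL\Big)^k\le M_k\quad(k\ge0),\qquad a''(0)\ge\frac N{L^2}\ge\frac{\lambda_n}{324}. \tag{4.2}$$
With $q$ from Lemma 4.1, define $b$ by $b''=q$ and $b(0)=b'(0)=0$. Put $\kappa=2^{-10}$ and
$$f(s,t)=\tfrac12s^2+\kappa\,a(t)\sin^2s+b(t).$$

We check convexity. We have
$$f_{ss}\ge1-52\kappa\ge\tfrac12,\qquad f_{st}^2\le\tfrac14\kappa L^{-2}\sin^2s,\qquad f_{tt}\ge\kappa L^{-2}\sin^2s+\tfrac12q(t).$$
For $|t|\le L$, the last inequality follows from $a''\ge L^{-2}$. For $|t|\ge L$, it follows from $a''\ge-5L^{-2}$ and $q\ge1/2$. Hence $\nabla^2f\ge\operatorname{diag}(1/4,q/2)$. The zeros of $q$ are isolated, so $\nabla f$ is strictly monotone.

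By (4.2) and Lemma 4.1(1), every partial derivative of $f$ of order $k+1\ge2$ is bounded by
$$\big(1+26\kappa\,2^{k+1}+16^{k-1}\big)M_k\le16^kM_k.$$
Thus $\|(\nabla f)^{(k)}\|\le32^kM_k$.

Let $s_0=\min\{1,\varphi(1)/2112\}$. By (2.1), $32s_0\le\varphi(1/32)/2$. Put $z_0=(s_0,0)$ and
$$H(z)=\nabla f(z_0+z/32)-\nabla f(z_0).$$
Then $\|H^{(k)}\|\le M_k$ and $H'(0)=\frac1{32}\operatorname{diag}(1,\kappa a''(0)\sin^2s_0)$. By (4.2), both diagonal entries are at least $c_1\lambda_n$, where $c_1>0$ depends only on $\varphi(1)$.

We have $\varphi(c_1\lambda_n)\ge c_1r_n/(1+c_1)$ and $r_n\le\varphi(1)$. So there is $c_2>0$, depending only on $\varphi(1)$, such that $\tau=c_2r_n$ satisfies
$$32\tau\le\tfrac12\varphi(c_1\lambda_n),\qquad\tau\le\tfrac18\min\{1,r_n\}.$$
The points $z^\pm=32(-s_0,\pm\tau)$ have the required representation, and $|z^+-z^-|=64c_2r_n$. Finally $\nabla f(0,t)=(0,b'(t))$, so Lemma 4.1(3) gives
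$$|H(z^+)-H(z^-)|=\int_{-\tau}^\tau q(t)\,dt\le\varepsilon_n(r_n)=\delta_n.\qquad∎$$

Identify $X$ with the orthogonal sum of countably many planes. Given maps $H_j$ as in Proposition 4.2 and numbers $0<w_j\le1$, put
$$F(x_0+z)=\big(w_jH_j(z_j)\big)_{j\ge1},\qquad z=(z_j)_{j\ge1}. \tag{4.3}$$
This is a strictly monotone gradient operator. Taylor's formula, applied in each plane, shows that $F$ is $C^\infty$ and that its derivatives act plane by plane. Hence $F\in\mathcal F(M)$.

**Theorem 4.3.** *There is a strictly monotone gradient operator $F_*\in\mathcal F(M)$ such that*
$$E(F_*,\mathcal R,\delta)\ge c\,\omega(\delta)$$
*for all $\delta\in(0,1)$ and all methods $\mathcal R$. Here $c>0$ depends only on $\varphi(1)$.*

*Proof.* In (4.3) take $w_n=1$, and let $H_n$ be the map of Proposition 4.2 for the index $n$. Let $x_n^\pm$ be $x_0$ plus the vector $z^\pm$ in the $n$th plane. Then $x_n^\pm\in S_\varphi(F_*)$. For $n=n(\delta)$, the element $y^\delta=F_*(x_n^+)$ is admissible data for both points. One of them lies at distance at least $cr_n/2$ from $\mathcal R(y^\delta)$. ∎

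The order cannot be improved even for operators with compact derivatives and a solution that does not depend on $\delta$.

**Theorem 4.4.** *Let $\vartheta:(0,1)\to(0,\infty)$ satisfy $\vartheta(\delta)/\omega(\delta)\to0$ as $\delta\to0$. There is a strictly monotone gradient operator $F\in\mathcal F(M)$, with $F'(x)$ compact for every $x$, that has the following property. For each family of methods $(\mathcal R_\delta)$ there is $\hat x\in S_\varphi(F)$ with*
$$\limsup_{\delta\to0}\ \sup_{\|y^\delta-F(\hat x)\|\le\delta}\frac{\|\mathcal R_\delta(y^\delta)-\hat x\|}{\vartheta(\delta)}=\infty.$$

*Proof.* The function $\varphi_j(t)=2^{-j}\varphi(2^{-j}t)$ satisfies Assumption 2.2, and $\varphi_j\le\varphi\le2^j(1+2^j)\varphi_j$. Apply Proposition 4.2 to $\varphi_j$. Since $\vartheta(\delta_n)/r_n\to0$, we can choose $n_1<n_2<\cdots$, maps $H_j$ and points $z_j^\pm$ with
$$z_j^\pm=\varphi(2^{-j}H_j'(0))\,2^{-j}v_j^\pm,\qquad|z_j^+-z_j^-|\ge2j\,\vartheta(\delta_{n_j}),\qquad|H_j(z_j^+)-H_j(z_j^-)|\le\delta_{n_j}.$$
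Define $F$ by (4.3) with $w_j=2^{-j}$. Then every $F'(x)$ is compact. For each sequence of signs $\sigma$, the point $x^\sigma=x_0+(z_j^{\sigma_j})_j$ belongs to $S_\varphi(F)$.

We choose the signs recursively. Given $\sigma_1,\dots,\sigma_{j-1}$, let $y_j$ be the image under $F$ of the point with signs $(\sigma_1,\dots,\sigma_{j-1},+,+,\dots)$. Choose $\sigma_j$ so that $z_j^{\sigma_j}$ has distance at least $j\vartheta(\delta_{n_j})$ from the $j$th component of $\mathcal R_{\delta_{n_j}}(y_j)-x_0$. For the resulting point $\hat x=x^\sigma$,
$$\|y_j-F(\hat x)\|\le\sum_{i\ge j}2^{-i}\delta_{n_i}\le\delta_{n_j},\qquad\|\mathcal R_{\delta_{n_j}}(y_j)-\hat x\|\ge j\,\vartheta(\delta_{n_j}).\qquad∎$$

We can now state the two main results. Let $\mathcal L_\delta$ denote Lavrentiev regularization with $\alpha=\sqrt\delta$.

**Theorem 4.5.** *Let Assumptions 2.1 and 2.2 hold, and define $\omega$ by (2.5). There is $C$, depending only on $\varphi(1)$, such that for $0<\delta<1$*
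$$C^{-1}\omega(\delta)\le\sup_{F\in\mathcal F(M)}\inf_{\mathcal R}E(F,\mathcal R,\delta)\le\sup_{F\in\mathcal F(M)}E(F,\mathcal L_\delta,\delta)\le C\omega(\delta).$$
*The same holds for the a posteriori rule of Section 3.2, with $C$ depending also on $c_0$.*

*Proof.* Combine Theorems 3.3, 3.4 and 4.3. ∎

**Theorem 4.6.** *Under Assumptions 2.1 and 2.2 the following are equivalent.*

1. *$\sum1/\mu_k=\infty$.*
2. *For every $F\in\mathcal F_{\rm loc}(M)$, $E(F,\mathcal L_\delta,\delta)\to0$ as $\delta\to0$.*
3. *For every injective $F\in\mathcal F_{\rm loc}(M)$, $\inf_{\mathcal R}E(F,\mathcal R,\delta)\to0$ as $\delta\to0$.*
4. *If $F\in\mathcal F_{\rm loc}(M)$ and $F'(x_0)$ is boundedly invertible, then for each ball there are $C,p>0$ such that $\|x_1-x_2\|\le C\|F(x_1)-F(x_2)\|^p$ on that ball.*

*Proof.* Assume (1), and let $F\in\mathcal F_{\rm loc}(M)$ and $\lambda>0$. By (2.4), the points $\hat x\in S_\varphi(F)$ and $\mathcal L_\delta(y^\delta)$ lie in a fixed ball, and their images differ by at most $C\sqrt\delta$. Let $d$ be their distance. By Proposition 3.5, (2.2) and (2.3),
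$$c\,d^{2n-1}\le C\sqrt\delta\qquad\text{or}\qquad d\le2\varphi(\lambda)+\sqrt\delta.$$
Thus $\limsup_{\delta\to0}E(F,\mathcal L_\delta,\delta)\le2\varphi(\lambda)$. Letting $\lambda\to0$ gives (2), and (2) implies (3). Statement (4) follows from Proposition 3.5 with $\lambda<1/\|A_0^{-1}\|$.

If (1) fails, then $\inf\lambda_n>0$ by (2.6). So $F_*$ violates (3). Moreover $F_*'(x_0)$ is boundedly invertible, while the bounded sequences $x_n^\pm$ satisfy $\inf\|x_n^+-x_n^-\|>0$ and $\|F_*(x_n^+)-F_*(x_n^-)\|\to0$. So $F_*$ also violates (4). ∎

**Remark 4.7.** By (4), instability of a globally monotone quasianalytic equation on one ball forces its linearization to be ill-posed at *every* point. A finite-dimensional antecedent is the fact that a convex polynomial with positive definite Hessian at one point is strictly convex [8].

## 5. Examples

**Example 5.1.** Let $\mu_k=k^\theta$ with $0\le\theta\le1$. We derive the first two lines of (1.6). Since $M_k^{1/k}\asymp k^\theta$, the infimum defining $\lambda_n$ is attained up to a constant at $k=\lceil\log\ell_n\rceil$. Thus $\lambda_n\asymp(\log\ell_n)^\theta/\ell_n$ for large $n$. Also $\varphi(1)/(n+1)\le r_n\le\varphi(1)$.

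If $\theta<1$, then $\ell_n\asymp n^{1-\theta}$ and $\log(1/\delta_n)\asymp n\log n$. Hence $n(\delta)\asymp\log(1/\delta)/\log\log(1/\delta)$, which gives the first line. These operators satisfy the hypotheses of Theorem 3.6 with $\gamma=1-\theta$. So for $0<\gamma\le1$ and Hölder source functions, the power of $\log(1/\delta)$ in that theorem is best possible.

If $\theta=1$, then $\ell_n\asymp\log n$ and $n\le\log(1/\delta_n)\le Cn\log n$ for large $n$. Hence $\ell_{n(\delta)}\asymp\log\log(1/\delta)$, which gives the second line.

**Example 5.2.** Let $\mu_k=k^\theta$ with $\theta>1$. Then $\omega\asymp1$, and by Theorem 4.4 convergence under (1.4) can be arbitrarily slow. The operators there satisfy $\|F'(x)-F'(x_0)\|\le M_2\|x-x_0\|$, and $\|\hat x-x_0\|\le\varphi(1)$ can be made as small as we please. So this norm inequality, which is the one checked in [2, Examples 4.4 and 4.5], cannot replace (1.5) for ill-posed problems.

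**Example 5.3.** Let $X=L^2(0,1)$, $(Vx)(s)=\frac12\int_0^sx(t)\,dt$, and
$$F(x)=V^*(Vx-\sin Vx).$$
This operator is compact and strictly monotone. Since $\|Vx\|_\infty\le\|x\|/2$, it belongs to $\mathcal F(M)$ with $\mu_k=1$. We have $F'(0)=0$, while $F'(x_0)\ne0$ for $x_0\ne0$. For such $x_0$, condition (1.5) fails on every ball containing the origin. Nevertheless, for every initial guess and every solution satisfying (1.4), Theorems 3.3 and 3.4 give the error bound $C\varphi(\log\log(1/\delta)/\log(1/\delta))$.

**Example 5.4.** Let $R>0$ and $\beta=1/(3R^2)$. In the plane take $F=\nabla f$ with $f(s,t)=\frac12s^2(1+\beta t^2)$. The Hessian has determinant $\beta s^2(1-3\beta t^2)$, so $F$ is monotone on $\overline U(x_0,R)$ for every $x_0=(s_0,0)$.

If $s_0\ne0$, then $F'(x_0)=\operatorname{diag}(1,\beta s_0^2)$ is invertible. For small $s_0$ and all sufficiently small $|t|$, the points $(0,t)$ satisfy (1.4), and $F$ vanishes at all of them. Thus monotonicity on a ball, however large, does not even ensure uniqueness in the source set for a cubic polynomial.
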